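# Instance-Optimal Off-Policy Evaluation by Information Borrowing, and Its Limit at Lipschitz Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) in contextual bandits with finitely many actions, known policies, and bounded rewards whose mean lies in a known $\beta$-Hölder class in $d$ features. We assume no overlap, and no regularity of the policies or of the context distribution. The benchmark for an instance is the minimax error of an oracle that has $n$ samples and knows the context density up to a constant factor. For $\beta\le 1$, we bound this benchmark from above and below by one explicit quantity, evaluated at two nearby sample sizes. We also construct a switching estimator that does not know the context distribution and matches the benchmark on every instance, up to a logarithmic factor, from $O(n^{1+\varepsilon})$ samples for any $\varepsilon>0$. The constants depend only on $\varepsilon$, $d$, the number of actions and the density factor. For every $\beta>1$ and all sufficiently large $d$, we prove that no estimator has this property.

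## 1 Introduction

In a contextual bandit, a system sees a context, draws an action from a logging policy, and records the reward of that action alone. The OPE problem is to estimate from these records the mean reward of a different, target policy. It is hard when the target favors actions that the logger rarely takes, because the importance weights are then large or infinite. Records from similar contexts may fill the gap. This paper asks how much they can help for a given pair of policies, and whether one estimator can always obtain that much.

The standard estimators are $(i)$ the *direct method* (DM), which averages a reward model, $(ii)$ *inverse propensity scoring* (IPS), which reweights the observed rewards, and $(iii)$ the *doubly robust* (DR) estimator, which reweights the residuals of a reward model (Dudík et al., 2011). Switching to the DM at large weights has a minimax theory when rewards are unstructured (Wang et al., 2017; Ma et al., 2022). Dasgupta et al. (2021) assume Lipschitz rewards and combine switching with *information borrowing*: they smooth the residuals with a kernel whose bandwidth grows with the importance weights. Their analysis concerns asymptotic bias and an upper bound on the error. It does not determine the best attainable error.

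Several works address parts of this question. Mou et al. (2023) give a lower bound through the modulus of continuity of the reward class, and attain it for balls in reproducing kernel Hilbert spaces under regularity conditions. Armstrong and Kolesár (2021) and Kallus (2020), following Donoho (1994), find optimal linear estimators conditional on both the contexts and the logged actions. That conditioning gives up the use of known propensities (Robins and Ritov, 1997), and Armstrong and Kolesár note the lack of sharp finite-sample bounds without it. Khan et al. (2024) estimate Lipschitz identification bounds without overlap, and Dorn (2025) studies thresholded DR inference under a tail condition on the propensities. Section 4.2 gives a Lipschitz example in which the true minimax exponent differs from both the modulus exponent and the fixed-design exponent.

We prove three results for finitely many actions, known policies and bounded $\beta$-Hölder rewards.

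First, for $\beta\le1$ we propose the Doubly Robust estimator with Multiscale Borrowing (DR-MB). It gives each context-action pair the smallest bandwidth at which its own importance weight, or a pooled one, is acceptable. We bound its error by an explicit quantity $\Delta$ (Theorem 1).

Second, for $\beta\le1$ we prove a lower bound in terms of the same quantity, for every pair of measurable policies and around every context distribution (Theorem 2). Hence DR-MB is instance optimal, up to a logarithm in the error and a factor $n^{\varepsilon}$ in the sample size.

Third, for every $\beta>1$ and large $d$, no instance-optimal estimator exists (Theorem 3). The Lipschitz assumption of Dasgupta et al. is therefore the highest Hölder smoothness at which one estimator can be optimal for all instances in every dimension.

The weight-dependent bandwidth is the idea of Dasgupta et al. (2021), and pooled weights resemble the marginal weights of Saito and Joachims (2022). Theorem 2 uses Poisson sampling and Chebyshev moment matching, as in Wu and Yang (2019). Priors that couple a design density with a regression function appear in Robins et al. (2009). Aronow and Lopatto (2026) combine such priors with moment matching and interpolation, with a similar subpolynomial loss, for variance estimation under densities bounded above and below. Theorem 3 uses random atoms that imitate a continuous law, a device also used by Barber (2020).

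## 2 Preliminaries

Contexts lie in a standard Borel space $\mathcal X$ with a known measurable feature map $\phi:\mathcal X\to\mathbb R^d$. The action set $\mathcal A$ is finite. We observe $n\ge2$ independent triples $(x_i,a_i,r_i)$, where $x_i\sim\nu$, $a_i\sim\mu(\cdot|x_i)$, and $r_i\in[0,1]$ has conditional mean $r(x_i,a_i)$. The goal is to estimate

$$V^\pi=\int\sum_{a}\pi(a|x)\,r(x,a)\,\nu(dx).$$

The policies $\mu$ and $\pi$ are known and measurable, and $\nu$ is unknown. The importance weight is $w(x,a)=\pi(a|x)/\mu(a|x)\in[0,\infty]$, with $0/0=0$.

**Assumption 1.** $r(x,a)=f_a(\phi(x))$, where each $f_a$ is $(\beta,L)$-Hölder for known $\beta,L>0$. For $\beta\le1$ this means $|f_a(y)-f_a(y')|\le L\|y-y'\|_\infty^\beta$. For $\beta>1$ and $k=\lceil\beta\rceil-1$, it means that the partial derivatives of orders $1,\dots,k$ are bounded by $L$, and those of order $k$ are $(\beta-k,L)$-Hölder.

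The usual case has $\phi$ equal to the identity. A general $\phi$ lets the policies use information that the reward ignores, such as which of several loggers was active.

*The benchmark.* Let $\mathrm{Risk}_n(\widehat V;\nu)$ be the supremum of $\mathbb E|\widehat V-V^\pi|$ over reward laws satisfying Assumption 1. For $\kappa>1$, define

$$\mathcal N_\kappa(\nu_0)=\Big\{\nu:\ \kappa^{-1}\le\frac{d\nu}{d\nu_0}\le\kappa\Big\},\qquad R_n(\nu_0,\kappa)=\inf_{\widehat V}\ \sup_{\nu\in\mathcal N_\kappa(\nu_0)}\mathrm{Risk}_n(\widehat V;\nu).$$

The infimum is over all estimators, including those designed for this particular $\nu_0$.

**Definition 1.** Fix $\beta,L,d,\mathcal A$. Consider a procedure that may use $(\mathcal X,\phi,\mu,\pi)$ but not $\nu$. It is *instance optimal* if, for all $\varepsilon>0$ and $\kappa>1$, there is a constant $C$ such that

$$\mathrm{Risk}_{n_1}(\widehat V;\nu)\le Cn^\varepsilon R_n(\nu,\kappa)$$

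for all $(\mathcal X,\phi,\mu,\pi,\nu)$, all $n\ge 2$ and all $n_1\ge Cn^{1+\varepsilon}$.

## 3 Our Approach

In this section $\beta\le1$.

### 3.1 Information Borrowing with Pooled Importance Weights

For a *level* $t\in(0,1]$, set the bandwidth $h_t=(t/L)^{1/\beta}$ and tile $\mathbb R^d$ by the half-open cubes of the grid $h_t\mathbb Z^d$. A *cell* $Q$ is the preimage of one cube under $\phi$. Its neighborhood $Q^+$ is the preimage of the concentric cube of side $3h_t$. Each context lies in $3^d$ neighborhoods, and

$$|r(x,a)-r(x',a)|\le2t\qquad\text{for }x\in Q,\ x'\in Q^+.\tag{1}$$

Given a cap $v>0$ on the weights, define the *demand* and *supply* of a cell by

$$\widehat D_v(Q,a)=\sum_{i:\,x_i\in Q}\pi(a|x_i)\mathbf 1\{w(x_i,a)>v\},\qquad \widehat T(Q,a)=\sum_{i:\,x_i\in Q^+}\mu(a|x_i).$$

Their ratio is a pooled importance weight. The supply counts logging probabilities, whether or not action $a$ was drawn.

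### 3.2 Doubly Robust Method with Multiscale Switching

Let $\mathcal T=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$ and fix a threshold $\tau>0$. For each pair $(i,a)$ with $\pi(a|x_i)>0$, scan $t\in\mathcal T$ in increasing order, writing $Q$ for the level-$t$ cell of $x_i$. Stop at the first level at which one of the following rules applies, and call it $t(i,a)$.

1. If $w(x_i,a)\le\tau t$, the pair gives weight $w(x_i,a)$ to itself.
2. Otherwise, if $\widehat D_{\tau t}(Q,a)\le\tau t\,\widehat T(Q,a)$, the pair borrows. It gives weight $\pi(a|x_i)/\widehat T(Q,a)$ to each pair $(k,a)$ with $x_k\in Q^+$.

If no level qualifies, the pair gives no weight and is left to the DM. We then set $t(i,a)=2$.

Let $b(k,a)$ be the total weight received by $(k,a)$. The estimator is

$$\widehat V_{\text{DR-MB}}=\frac1n\sum_{i=1}^n\sum_a\pi(a|x_i)\,\widehat r(x_i,a)+\frac1n\sum_{k=1}^n b(k,a_k)\big(r_k-\widehat r(x_k,a_k)\big).\tag{2}$$

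We take $\widehat r\equiv1/2$. The upper bounds below also hold for any fixed $[0,1]$-valued reward model whose residual $r-\widehat r$ satisfies (1).

For $\beta=1$, the rule selects the smallest bandwidth $h$ at which the own or pooled weight is at most $\tau Lh$. This keeps the proportionality between bandwidth and weight used by Dasgupta et al. (2021), but lets the weight be measured at the scale of the bandwidth.

### 3.3 Choosing the Threshold Parameter

Define the mean level and the error certificate

$$\bar t(\tau)=\frac1n\sum_{i,a}\pi(a|x_i)\,t(i,a),\qquad \widehat E=\min_{\tau:\ 1/\tau\in\mathcal T}\Big\{\bar t(\tau)+\frac\tau n\Big\}.$$

DR-MB uses a minimizing $\tau$. This choice depends on the contexts and the policies, and not on the logged actions or rewards.

## 4 Analysis

### 4.1 Main Results

Fix $\nu_0$ and a real number $N>0$. The population demand and the *trimmed supply* of a cell are

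$$D_v(Q,a)=\int_Q\pi(a|x)\mathbf 1\{w(x,a)>v\}\,d\nu_0,\qquad T_N(Q,a)=\inf\Big\{y>0:\ N\!\int_{Q^+}\min\Big\{\frac{\mu(a|x)}y,1\Big\}d\nu_0\le1\Big\}.$$

Say that $(x,a)$ is *uncovered* at level $t$ and cap $v$ if, for the level-$t$ cell $Q$ containing $x$,

$$w(x,a)>v\qquad\text{and}\qquad \pi(a|x)+ND_v(Q,a)>v\,T_N(Q,a).\tag{3}$$

Let $U_N(t,v)$ be the probability of (3) when $x\sim\nu_0$ and $a\sim\pi(\cdot|x)$. Define

$$\Delta(n,N)=\sup_{0<t\le1,\ v>0}\ \min\Big\{t\,U_N(t,v),\ \frac{v}{nt}\Big\}.\tag{4}$$

This quantity is nonincreasing in $n$ and in $N$. Condition (3) differs from a comparison of population masses in two ways. The trimming discounts logging mass on contexts too rare to appear among $N$ draws. The term $\pi(a|x)$ records that a rare context, once drawn, needs enough supply by itself.

Below, $c_d$ and $C_d$ are positive constants depending only on $d$.

**Theorem 1 (Error of DR-MB).** *Let Assumption 1 hold with $\beta\le1$, and let $V_n=\frac1n\sum_{i,a}\pi(a|x_i)r(x_i,a)$.*

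*(i) For all contexts $x_1,\dots,x_n$,*
$$\mathbb E\big[(\widehat V_{\text{DR-MB}}-V_n)^2\,\big|\,x_1,\dots,x_n\big]^{1/2}\le C_d\,\widehat E.$$

*(ii) Let $\kappa>1$, $\Lambda=8\log(2\cdot3^d|\mathcal A|n^2)$ and $\Delta=\Delta\big(n,n/(\kappa\Lambda)\big)$. For every $\nu\in\mathcal N_\kappa(\nu_0)$,*
$$\mathrm{Risk}_n(\widehat V_{\text{DR-MB}};\nu)\le C_d\,\kappa^2\,\Delta\log(4/\Delta).$$

**Theorem 2 (Lower bound for every instance).** *Let $\beta\le1$, $\kappa>1$ and $\Gamma=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. For all $\mu,\pi,\nu_0$, all $n\ge2$ and every integer $m\ge1$,*

$$R_n(\nu_0,\kappa)\ \ge\ \frac{c_d}{|\mathcal A|\,\kappa^{3/2}\,\Gamma^{2m+2}}\ \Delta\big(n,\,8(2\kappa n)^{1+1/m}\big).$$

DR-MB guards against a reward function chosen after the contexts are seen, which might seem too cautious. The proof of Theorem 2 shows that an adversary who must choose first can imitate that power. It correlates the reward function with bounded changes in the density of rare contexts.

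**Corollary 1 (Instance optimality).** *Let $\beta\le1$, $\varepsilon>0$ and $\kappa>1$. There is $C=C(d,|\mathcal A|,\kappa,\varepsilon)$ such that, for all $\mu,\pi,\nu_0$, all $n\ge2$ and all $n_1\ge Cn^{1+\varepsilon}$,*

$$\sup_{\nu\in\mathcal N_\kappa(\nu_0)}\mathrm{Risk}_{n_1}(\widehat V_{\text{DR-MB}};\nu)\le C\,R_n(\nu_0,\kappa)\log\frac4{R_n(\nu_0,\kappa)}.$$

*In particular, DR-MB is instance optimal.*

*Proof.* Take $m=\lceil2/\varepsilon\rceil$. For large $C$, both arguments of $\Delta$ in Theorem 1 at size $n_1$ exceed those in Theorem 2 at size $n$. Now use the monotonicity of $\Delta$, and of $y\log(4/y)$ on $(0,1]$. The logarithm is $O(\log n)$ by (9) below. ∎

**Remark 1.** Theorem 2 needs some polynomial dependence on $|\mathcal A|$. Take $m=1$, $N=8(2\kappa n)^2$, $|\mathcal A|=\lceil2nN\rceil$ and a constant $\phi$. Under $\nu_0$, let a context be a list of $n$ independent uniform actions. Let $\mu$ draw uniformly from the list, and let $\pi$ be uniform on $\mathcal A$. Then $T_N=0$ and $\Delta(n,N)\ge1/2$, while the average reward has risk at most $(\kappa+1)/\sqrt n$.

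We now turn to smoother rewards.

**Theorem 3 (No instance-optimal estimator beyond Lipschitz).** *For every $\beta>1$ there are $d_0$ and $\alpha>0$ with the following property. Let $d\ge d_0$, $L>0$, $\kappa>1$, $|\mathcal A|=2$, and let $\phi$ be the identity on $\mathbb R^d$. For arbitrarily large $n$, there are policies $\mu,\pi$ and a family $\mathcal P$ of context distributions such that every estimator based on $n_1\le n^{1+\alpha}$ samples satisfies*

$$\sup_{\nu\in\mathcal P}\mathrm{Risk}_{n_1}(\widehat V;\nu)\ \ge\ c\,n^{\alpha}\sup_{\nu\in\mathcal P}R_n(\nu,\kappa),$$

*where $c=c(\beta,L,d,\kappa)>0$. Hence no procedure is instance optimal.*

With a derivative available, three nearly collinear contexts give a contrast that is almost free of the local slope. The remaining bias cancels on average under every bounded density. An oracle can use this cancellation, but an estimator that cannot tell continuous mass from atoms cannot.

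### 4.2 Comparing Different Benchmarks

Let $\beta=L=1$ and $x=(y,e)$. Here $\phi(x)=y$ is uniform on $[0,1]^8$, and $e\in\{0,1\}$ is independent with $\mathbb P(e=1)=q=n^{-0.3}$. The logger plays action 1 with probability $\gamma=n^{-0.7}$ and action 0 otherwise. The target plays action $e$. Thus a rarely explored action is to be deployed on a small, scattered group.

Let $N=n^{1+o(1)}$. Caps $v\le2$ contribute $O(n^{-1/2})$ to (4), and caps $v\ge1/\gamma$ contribute nothing. For the other caps $U_N\le q$, so levels $t\le N^{-1/8}$ contribute at most $n^{-0.425+o(1)}$.

At larger levels, cells of positive mass have $T_N(Q,1)\asymp N\gamma t^8$ and $D_v(Q,1)\le qt^8$. Hence $U_N=q$ when $v<c/(N\gamma t^8)$, and $U_N=0$ when $v>C(1+Nqt^8)/(N\gamma t^8)$. The supremum in (4) is reached at $t=n^{-0.1+o(1)}$ and equals $n^{-0.4+o(1)}$.

| Benchmark | Order of the error |
|---|---|
| IPS, or a fixed reward model on the group | $\min\{\sqrt{q/(n\gamma)},\,q\}=n^{-0.3}$ |
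| Worst case given contexts and actions | at least $q(n\gamma)^{-1/8}=n^{-0.3375}$ |
| **Minimax risk, attained by DR-MB** | $n^{-0.4+o(1)}$ |
| Modulus of continuity | at most $q/\sqrt{n\gamma}=n^{-0.45}$ |

For the second row, perturb $f_1$ by a multiple of the distance to the nearest record with action 1. The last row follows by applying Cauchy–Schwarz to $\sup\{\mathbb E_\pi g:\mathbb E_\mu g^2\le1/n\}$ over functions $g(y,a)$. So the modulus bound that is sharp in the setting of Mou et al. (2023) cannot be attained over $\mathcal N_\kappa(\nu_0)$ here.

## 5 Conclusions

For known policies, finitely many actions and Hölder exponent at most one, the quantity (4) describes the limit of information borrowing on every instance. DR-MB reaches that limit up to a logarithm in the error and a factor $n^\varepsilon$ in the sample size. Above exponent one, no estimator can do so in high dimension. We have not determined whether these two losses can be removed, or the smallest dimension in Theorem 3. Adaptation to unknown $\beta$ and $L$ is also not treated.

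## References

- T. B. Armstrong and M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.
- P. M. Aronow and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- R. F. Barber (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.
- S. Dasgupta, Y. Niu, K. Panaganti, D. Kalathil, D. Pati and B. Mallick (2021). Off-policy evaluation using information borrowing and context-based switching. arXiv:2112.09865.
- D. L. Donoho (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.
- J. Dorn (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.
- M. Dudík, J. Langford and L. Li (2011). Doubly robust policy evaluation and learning. *ICML*.
- G. B. Folland (1989). *Harmonic Analysis in Phase Space*. Princeton University Press.
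- N. Kallus (2020). Generalized optimal matching methods for causal inference. *JMLR* 21.
- S. Khan, M. Saveski and J. Ugander (2024). Off-policy evaluation beyond overlap: partial identification through smoothness. arXiv:2305.11812.
- G. Last and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- L. H. Loomis and H. Whitney (1949). An inequality related to the isoperimetric inequality. *Bulletin of the AMS* 55.
- C. Ma, B. Zhu, J. Jiao and M. J. Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory* 68.
- W. Mou, P. Ding, M. J. Wainwright and P. L. Bartlett (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
- J. M. Robins and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.
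- J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
- Y. Saito and T. Joachims (2022). Off-policy evaluation for large action spaces via embeddings. *ICML*.
- Y.-X. Wang, A. Agarwal and M. Dudík (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

## A Proof of Theorem 1

**Main idea of the proof:** The mean level controls both the bias and the variance. A pair reaches a high level only if its cell lacks supply at the level below. With high probability, uncovered pairs account for at least half the demand of every such cell.

**Facts about $T_N$ and $\Delta$.** Write $T=T_N(Q,a)$ and $\mu=\mu(a|\cdot)$. The expression defining $T$ is continuous and nonincreasing in $y$, so $N\int_{Q^+}\min\{\mu/T,1\}\,d\nu_0=1$ if $T>0$. If $T=0$, monotone convergence gives $N\nu_0(Q^+\cap\{\mu>0\})\le1$. In both cases,

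$$N\nu_0(Q^+\cap\{\mu>T\})\le1,\qquad N\int_{Q^+\cap\{\mu\le T\}}\mu\,d\nu_0\ \le\ T\ \le\ N\int_{Q^+}\mu\,d\nu_0.\tag{5}$$

Also $T_N/N=\inf\{y>0:\int_{Q^+}\min\{\mu/y,N\}\,d\nu_0\le1\}$ is nondecreasing in $N$. Dividing the second inequality of (3) by $N$ shows that $U_N$, and hence $\Delta$, is nonincreasing in $N$.

Call a pair *covered* if $w>v$ but (3) fails. Pairs with $w\le v$ have target probability at most $v$. By (5), a cell containing a covered pair has $D_v\le v\int_{Q^+}\mu\,d\nu_0$, so covered pairs have target probability at most $3^dv$. Taking $v=1/(2\cdot3^d+2)$ and $t=n^{-1/2}$ gives

$$c_d\,n^{-1/2}\le\Delta(n,N)\le1.\tag{6}$$

**Part (i).** Condition on the contexts, which fixes $\tau$ and $b$. Put $g=r-\widehat r$. The second term of (2) has mean

$$\frac1n\sum_{k,a}\mu(a|x_k)\,b(k,a)\,g(x_k,a)=\frac1n\sum_{i,a}\pi(a|x_i)\,\bar g(i,a).$$

Here $\bar g(i,a)$ equals $g(x_i,a)$ under rule 1, a convex combination of values of $g(\cdot,a)$ on $Q^+$ under rule 2, and $0$ otherwise. By (1) and $|g|\le1$, the bias is at most $2\bar t$ in absolute value.

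Write $b=\sum_{t\in\mathcal T}b_t$, where $b_t$ is the weight given at level $t$. At that level, a pair receives at most $\tau t$ from itself and at most $\tau t$ from each of $3^d$ cells. So $0\le b_t\le(3^d+1)\tau t$. Since the levels are dyadic,

$$b^2\le2\sum_tb_t\sum_{t'\le t}b_{t'}\le4(3^d+1)\,\tau\sum_t t\,b_t.$$

Moreover, $\sum_{k,a}\mu(a|x_k)b_t(k,a)=\sum_{i,a}\pi(a|x_i)\mathbf 1\{t(i,a)=t\}$. The variance is therefore at most

$$\frac1{n^2}\sum_{k,a}\mu(a|x_k)\,b(k,a)^2\le4(3^d+1)\frac{\tau\bar t}n\le(3^d+1)\,\widehat E^2.$$

This proves (i).

**Part (ii).** Put $N=n/(\kappa\Lambda)$. With $Q$ ranging over the level-$t$ cells, define

$$\widehat U(t,v)=\frac1n\sum_{Q,a}\widehat D_v(Q,a)\,\mathbf 1\{\widehat D_v(Q,a)>v\,\widehat T(Q,a)\}.$$

We claim that

$$\mathbb E\,\widehat U(t,8\kappa^2v)\le2\kappa\,U_N(t,v)+1/n.\tag{7}$$

Split $\widehat D_v=\widehat D^{\rm unc}+\widehat D^{\rm cov}$ into its uncovered and covered pairs. Suppose some $x\in Q$ makes $(x,a)$ covered. Then $T>0$, $ND_v\le vT$, and every covered pair of $(Q,a)$ has $\pi(a|x)\le vT$. We apply two Chernoff bounds.

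- The variables $\min\{\mu(a|x_i)/T,1\}\mathbf 1\{x_i\in Q^+\}$ lie in $[0,1]$, and their sum has mean at least $n/(\kappa N)=\Lambda$. So $\widehat T\ge\Lambda T/2$, except with probability $e^{-\Lambda/8}$.
- The quantity $\widehat D^{\rm cov}/(vT)$ is a sum of independent variables in $[0,1]$, with mean at most $\kappa n/N=\kappa^2\Lambda$. So $\widehat D^{\rm cov}\le2\kappa^2\Lambda vT$, except with probability $e^{-\Lambda/3}$.

Since $T>0$ forces $N\nu_0(Q^+)\ge1$, there are at most $3^dN|\mathcal A|$ such $(Q,a)$. With probability at least $1-1/n$, we thus have $\widehat D^{\rm cov}\le4\kappa^2v\,\widehat T$ for all $(Q,a)$.

On this event, $\widehat D_{8\kappa^2v}>8\kappa^2v\,\widehat T$ implies $\widehat D^{\rm cov}<\widehat D_{8\kappa^2v}/2$. As $\widehat D_{8\kappa^2v}\le\widehat D_v$, it also implies $\widehat D_{8\kappa^2v}\le2\widehat D^{\rm unc}$. Finally, $\mathbb E\sum_{Q,a}\widehat D^{\rm unc}\le\kappa nU_N(t,v)$ and $\widehat U\le1$. This proves (7).

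If $16\kappa^2\Delta>1$, then $\widehat E\le3\le48\kappa^2\Delta$. Otherwise, let $\tau$ be the smallest admissible threshold with $\tau\ge16\kappa^2n\Delta$, so that $\tau\le1+32\kappa^2n\Delta$. For $v=\tau t/(8\kappa^2)$ we have $v/(nt)>\Delta$. By (4), $t\,U_N(t,v)\le\Delta$.

A pair with $t(i,a)=2t$ and $t\in\mathcal T$ failed both rules at level $t$, so it is counted in $\widehat U(t,\tau t)$. The smallest level is at most $1/n$. Hence (7) gives

$$\mathbb E\,\bar t(\tau)\le\Delta+\frac1n+\sum_{t\in\mathcal T,\ t>\Delta/2}2t\,\mathbb E\,\widehat U(t,\tau t)\le\Delta+\frac5n+4\kappa\Delta\log_2\frac4\Delta.$$

By (6), $\mathbb E\widehat E\le C_d\kappa^2\Delta\log(4/\Delta)$ in both cases. Part (i), the bound $\mathbb E|V_n-V^\pi|\le n^{-1/2}$ and (6) complete the proof. ∎

## B Proof of Theorem 2

**Main idea of the proof:** **(i)** We find disjoint neighborhoods that carry a fixed share of the uncovered mass. **(ii)** We build two priors with the same law of contexts. Given the contexts, they differ only in neighborhoods where the sample says little about the reward. **(iii)** We apply a two-point bound conditionally on the contexts.

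**Lemma 1.** *There is a probability law $P$ on $[1/\kappa,1]$ with the following property. For each $\lambda\in[0,1/8]$ there is a function $g_\lambda$ with $|g_\lambda|\le2\Gamma^{m+1}$ such that, if $u\sim P$ and $Z\mid u\sim\mathrm{Poisson}(\lambda u)$, then*

$$\mathbb E[g_\lambda(u)\mid Z]=\mathbf 1\{Z=0\}\qquad\text{on }\{Z\le m+1\}.$$

*Proof.* Rescale the Chebyshev polynomial of degree $m+1$ to $[1/\kappa,1]$, and let $u_0<\dots<u_{m+1}$ be the points at which it equals $\pm1$. Let $c_i$ be the Lagrange weights for evaluation at $0$. Then $\sum_ic_iu_i^j=\mathbf 1\{j=0\}$ for $0\le j\le m+1$.

The signs of the $c_i$ alternate, as do the values of the polynomial at the $u_i$. So $G=\sum_i|c_i|$ is the absolute value of the polynomial at $0$. With $y=(\kappa+1)/(\kappa-1)$, this is at most $(y+\sqrt{y^2-1})^{m+1}=\Gamma^{m+1}$.

Set $P(u_i)=|c_i|/G$ and $g_\lambda(u_i)=G\,\mathrm{sign}(c_i)\,e^{\lambda u_i}\,\mathbb P(Z=0)$. Then

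$$\mathbb E[g_\lambda(u)\mathbf 1\{Z=j\}]=\mathbb P(Z=0)\,\frac{\lambda^j}{j!}\sum_ic_iu_i^j,$$

which gives the claim. ∎

We use the two-point inequality: for any statistic $W$, laws $P_0,P_1$ and numbers $V_0,V_1$,

$$\mathbb E_0|W-V_0|+\mathbb E_1|W-V_1|\ge|V_1-V_0|\,\big(1-\mathrm{TV}(P_0,P_1)\big).\tag{8}$$

Applied to Bernoulli rewards with constant means $1/2$ and $1/2+1/(4\sqrt n)$, it gives

$$R_n(\nu_0,\kappa)\ge c\,n^{-1/2}\tag{9}$$

for a universal $c>0$.

**Step 1: the cells.** Put $\bar n=2\kappa n$, $N=8\bar n^{1+1/m}$ and $\lambda=\bar n/N$. Then $\lambda\le1/8$ and $\bar n\lambda^m\le1/8$. Fix $t,v$ with $U_N(t,v)>0$.

Split the level-$t$ cells into $3^d$ classes by their grid indices modulo 3. Within a class, the sets $Q^+$ are disjoint. Choose an action $a$ and finitely many cells from one class, each with positive uncovered mass, whose total uncovered mass for $a$ is at least $U_N(t,v)/(2\cdot3^d|\mathcal A|)$. From now on $Q$ ranges over these cells, and we suppress $a$ from the notation.

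Write $D=D_v(Q,a)$ and $T=T_N(Q,a)$. There are two types of cell.

- If $ND>vT/2$, call $Q$ a *bulk* cell and let $B_Q=\{x\in Q:w(x)>v\}$.
- Otherwise call $Q$ a *spike* cell and let $B_Q=\{x\in Q:w(x)>v,\ \pi(x)>vT/2\}$.

In both cases $B_Q$ contains the uncovered contexts of $Q$. With $p_Q=\int_{B_Q}\pi\,d\nu_0$,

$$p:=\sum_Qp_Q\ge\frac{U_N(t,v)}{2\cdot3^d|\mathcal A|}.\tag{10}$$

Split $Q^+\setminus B_Q$ into $A_Q$, where $\mu>T$, and $C_Q$, where $\mu\le T$. By (5),

$$N\nu_0(A_Q)\le1,\qquad N\int_{C_Q}\mu\,d\nu_0\le T.$$

On $B_Q$ we have $\mu\le\pi/v$. A bulk cell has $T\le2Np_Q/v$. A spike cell has $D>0$, hence $T>0$, and

$$T\nu_0(B_Q)\le2p_Q/v,\qquad N\nu_0(B_Q)\le1,\qquad T\le2/v.\tag{11}$$

Call the sets $A_Q$, and the sets $B_Q$ of spike cells, the *rare sets*. They are disjoint, and each rare set $E$ has $\bar n\nu_0(E)\le\lambda$.

**Step 2: the priors.** Draw $u_E\sim P$ independently for each rare set. Let $\rho=u_E$ on $E$ and $\rho=1$ elsewhere. The normalization of $\rho\nu_0$ belongs to $\mathcal N_\kappa(\nu_0)$.

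Let $\psi_Q(x)=(1-h_t^{-1}\,\mathrm{dist}_\infty(\phi(x),\text{cube of }Q))_+$. This function equals 1 on $Q$ and vanishes outside $Q^+$. For a vector $z$ of bits and $0<s\le t/4$, give action $a$ Bernoulli rewards with mean

$$r_z=\tfrac12+s\sum_Qz_Q\psi_Q,$$

and give the other actions Bernoulli$(1/2)$ rewards. Then $r_z\in[1/2,3/4]$. Over a feature distance $y$, it changes by at most $t\min\{1,y/h_t\}\le Ly^\beta$. So Assumption 1 holds.

Let the contexts form a Poisson process $S$ with intensity $\bar n\rho\nu_0$. Write $S(E)$ for the number of its points in $E$, and $|S|$ for the total number. Put $g_E=g_{\bar n\nu_0(E)}(u_E)$ and define

$$(\varphi_Q,\Phi_Q)=\begin{cases}\big(g_{A_Q},\ \mathbf 1\{S(A_Q)=0\}\big)&\text{for a bulk cell},\\[2pt] \big(g_{A_Q}(1-g_{B_Q}),\ \mathbf 1\{S(A_Q)=0,\ S(B_Q)\ge1\}\big)&\text{for a spike cell}.\end{cases}$$

With $\eta=1/(6\Gamma^{2m+2})$, we have $\eta|\varphi_Q|\le1$. Under prior 0, the bits $z_Q$ are fair and independent of everything else. Under prior 1, given $\rho$, the bits $z'_Q$ are independent with means $(1+\eta\varphi_Q)/2$. Both priors choose the context distribution and the rewards before $S$ is drawn, and $S$ has the same law under both.

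Given $S$, the $u_E$ are independent, and the posterior of $u_E$ depends only on $S(E)$. Let $\mathcal E$ be the event that every rare set has at most $m+1$ points. By Lemma 1, given $S\in\mathcal E$, the bits $z'_Q$ are independent with means $(1+\eta\Phi_Q)/2$. On $\mathcal E$ we can therefore couple the two conditional laws so that

$$z'_Q\ge z_Q,\qquad z'_Q=z_Q\ \text{ if }\Phi_Q=0,\qquad\mathbb E[z'_Q-z_Q\mid S]=\eta\Phi_Q/2.\tag{12}$$

**Step 3: the conditional two-point bound.** Take any $[0,1]$-valued estimator, and let $R$ be its worst-case risk over $\mathcal N_\kappa(\nu_0)$. Order $S$ at random and generate actions and rewards. Apply the estimator to the first $n$ records, or return 0 if $|S|<n$.

Let $V_S(z)$ be the average over $x\in S$ of the target policy's mean reward at $x$, taken to be 0 if $S$ is empty. Since $\mathbb E[|S|\mid\rho]\ge2n$, for every $(\rho,z)$ we have

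$$\mathbb E|\widehat V-V_S(z)|\le R+e^{-n/4}+\tfrac12n^{-1/2}\le R+2n^{-1/2}.$$

Put $J(S)=\sum_Q\Phi_Q\sum_{x\in S\cap Q^+}\mu(x)$. Given $(S,z,z')$ as in (12), the Kullback–Leibler divergence between the two laws of the records is at most $\frac{16}3s^2J(S)$. By Pinsker's inequality, their total variation distance is at most $1/2$ on

$$\mathcal G=\mathcal E\cap\{16s^2J(S)\le1\}\cap\{|S|\le9\bar n\}.$$

On $\mathcal G$ we also have

$$V_S(z')-V_S(z)\ge\frac s{9\bar n}\sum_Q(z'_Q-z_Q)\sum_{x\in S\cap B_Q}\pi(x).$$

Apply (8) conditionally and then use (12). This gives

$$2R+4n^{-1/2}\ge\frac{s\eta}{36\bar n}\ \mathbb E\Big[\mathbf 1_{\mathcal G}\sum_Q\Phi_Q\sum_{x\in S\cap B_Q}\pi(x)\Big].\tag{13}$$

**Step 4: the expectation in (13).** For a Poisson process with intensity $\sigma$, the Mecke formula states that $\mathbb E\sum_{x\in S}F(x,S)=\int\mathbb EF(x,S+x)\,\sigma(dx)$, where $S+x$ has an extra point at $x$ (Last and Penrose, 2017). Given $\rho$, the expectation in (13) thus equals

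$$\bar n\sum_Q\int_{B_Q}\pi(x)\,\rho(x)\ \mathbb P\big(S+x\in\mathcal G,\ S(A_Q)=0\ \big|\ \rho\big)\,d\nu_0(x).\tag{14}$$

To control $J$, set $k_Q=1$ for bulk cells and $k_Q=S(B_Q)$ for spike cells. Then

$$J(S)\le\bar J(S):=\sum_Q\Big[\sum_{x\in S\cap B_Q}\mu(x)+k_Q\sum_{x\in S\cap C_Q}\mu(x)\Big].$$

Since $\rho\le1$, the first term in the bracket has mean at most $\bar np_Q/v$. The second has mean at most $\lambda T\le2\bar np_Q/v$ in a bulk cell. In a spike cell its mean is at most $\bar n\nu_0(B_Q)\lambda T\le2\bar np_Q/v$, by independence and (11).

Adding a point $x\in B_Q$ raises the mean of $\bar J$ by $\mu(x)\le1/v$ and, in a spike cell, by at most a further $\lambda T\le2/v$. Hence $\mathbb E[J(S+x)\mid\rho]\le3(\bar np+1)/v$. Choose

$$s=\min\Big\{\frac t4,\ \sqrt{\frac v{384(\bar np+1)}}\Big\}.$$

Given $\rho$, each of the following events has probability at most $1/8$.

- The event $16s^2J(S+x)>1$, by Markov's inequality.
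- The event $|S|+1>9\bar n$, by Markov's inequality.
- The event $S(A_Q)\ge1$, because $\lambda\le1/8$.
- The event $S+x\notin\mathcal E$. It requires $S(E)\ge m+1$ for some rare set, which has probability at most $\sum_E(\bar n\nu_0(E))^{m+1}\le\bar n\lambda^m$.

So (14) is at least $\bar np/(2\kappa)$. Together with (9) and (13), this gives $R\ge c\,\eta\,sp/\kappa$.

If $\bar np\ge1$, then $\sqrt{vp/n}=\sqrt{tp\cdot v/(nt)}$ shows that $sp\ge c\,\kappa^{-1/2}\min\{tp,\,v/(nt)\}$. If $\bar np<1$, then $tp\le1/n$ and (9) applies directly. In both cases,

$$R\ge c\,\eta\,\kappa^{-3/2}\min\{tp,\ v/(nt)\}.$$

Use (10) and take the supremum over $t$ and $v$. ∎

## C Proof of Theorem 3

**Main idea of the proof:** The target needs the reward at an unlogged point at distance $\ell$ from a hyperplane, so it needs a normal derivative. Information on that derivative comes from many thin, rarely visited clusters, each with a continuous part and three atoms. **(i)** An oracle discards the atoms and attains error $\ell^{1+b}$ for some $b>0$. **(ii)** When the atoms are unknown, local corrections can hide the derivative, and the error is of order $\ell$.

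Notation in this appendix is local. Constants, including those in $\lesssim$, may depend on $\beta,L,d,\kappa$, and $\ell>0$ is sufficiently small.

**The instance.** Put $b=\min\{\beta,2\}-1$ and

$$\lambda=\ell^{16\beta+8},\quad\theta=\lambda^{3/4},\quad\delta=\lambda^{3/b},\quad\omega=\delta\lambda\ell^{2\beta},\quad M=\lceil\omega^{-2}\lambda^{-4}\rceil,\quad n=\lfloor M\lambda\ell\rfloor.$$

Both $M$ and $n$ have the order of positive powers of $1/\ell$ that depend only on $\beta$. So for $d\ge d_0(\beta)\ge3$, we can place centers $z_1,\dots,z_M$ in $[-\ell,\ell]^{d-1}\times\{0\}$ at sup-distance at least $3\ell^2$ from each other and from the origin.

Let $\mathsf U$ be the uniform law of a *mark* $\xi=(p,q,e)\in[0,1]^2\times\{0,1\}$. Cluster $k$ consists of the points

$$x_k(\xi)=z_k+(\delta p,\ \delta q,\ 0,\dots,0,\ \omega e).$$

Let $\mathsf U_k$ be the law of $x_k(\xi)$ for $\xi\sim\mathsf U$, and let $x^*=(0,\dots,0,\ell)$. The target always plays action 1. The logger plays action 0 at $x^*$ and action 1 elsewhere.

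A *key* $\zeta$ specifies, for each $k$, numbers $u_{k0},\dots,u_{k3}\in\{1,\dots,6\}$ and marks $\xi_{k1},\xi_{k2},\xi_{k3}$. Writing $[x]$ for a point mass, set

$$\widetilde\nu_\zeta=[0]+[x^*]+\frac1M\sum_{k=1}^M\Big(u_{k0}\mathsf U_k+\sum_{i=1}^3u_{ki}\,[x_k(\xi_{ki})]\Big).$$

Its total mass lies in $[6,26]$. Let $\nu_\zeta$ be its normalization, and let $\mathcal P$ be the set of all $\nu_\zeta$. We prove that

$$\sup_\zeta R_n(\nu_\zeta,\kappa)\lesssim\ell^{1+b},\qquad \inf_{\widehat V}\sup_\zeta\mathrm{Risk}_{n_1}(\widehat V;\nu_\zeta)\gtrsim\ell\quad\text{for }n_1\le M\lambda.\tag{15}$$

If $n\asymp\ell^{-A}$, then (15) gives the stated inequality with $\alpha=b/(2A)$. Taking $\varepsilon<\alpha$ in Definition 1 then rules out instance optimality.

**A cancellation lemma.** For three marks and $y\in\mathbb R^3$, define

$$\mathsf C[y]=(p_3-p_2)y_1+(p_1-p_3)y_2+(p_2-p_1)y_3,\qquad H=\mathsf C[q],\qquad K=e^{-H^2/(2\theta^2)}.$$

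Then $\mathsf C[1]=\mathsf C[p]=0$, and $|H|$ is twice the area of the triangle with vertices $(p_i,q_i)$. The oscillatory estimate in the next proof is a form of the $L^2$ bound for twisted convolution (Folland, 1989).

**Lemma 2.** *For bounded measurable functions $g_1,g_2,g_3$ on $[0,1]^2$,*

$$\Big|\int_{[0,1]^6}HK\prod_{i=1}^3g_i(p_i,q_i)\,dp\,dq\Big|\le C\,\theta^{5/2}\prod_{i=1}^3\|g_i\|_\infty.$$

*Proof.* Extend each $g_i$ by zero. For $s\ne0$, put $G_i(p,y)=\int e^{\mathrm isyq}g_i(p,q)\,dq$. Plancherel's theorem gives $\|G_i\|_{L^2(\mathbb R^2)}\le C|s|^{-1/2}\|g_i\|_\infty$. Also,

$$\int e^{\mathrm isH}\prod_ig_i=\int_{\mathbb R^3}G_1(p_1,p_3-p_2)\,G_2(p_2,p_1-p_3)\,G_3(p_3,p_2-p_1)\,dp.$$

The three factors are constant along $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$, respectively, and these vectors form a basis. In that basis, apply the inequality of Loomis and Whitney (1949),

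$$\int|F_1(y_2,y_3)F_2(y_1,y_3)F_3(y_1,y_2)|\,dy\le\prod_i\|F_i\|_2.$$

It bounds the integral by $C|s|^{-3/2}\prod_i\|g_i\|_\infty$. Finally, $HK=-\mathrm i\theta\,\mathbb E[Ye^{\mathrm iYH/\theta}]$ for a standard normal $Y$, and $\mathbb E|Y|^{-1/2}<\infty$. ∎

We need two more facts under $\mathsf U^{\otimes3}$. Given $p$, the density of $H$ is at most $1/\max_{i,j}|p_i-p_j|$, which is integrable. So $H$ has a bounded density.

Next, suppose $e=(0,1,0)$ and $p_1<1/3<p_2<2/3<p_3$. Then $|\mathsf C[e]|\ge1/3$ and $|H|\le|q_2-\bar q|$, where $\bar q$ is a convex combination of $q_1$ and $q_3$. So $|H|\le\theta$ with conditional probability at least $\theta$. These facts give

$$\mathbb EK\lesssim\theta,\qquad\mathbb E\big[K\,\mathsf C[e]^2\big]\gtrsim\theta.\tag{16}$$

**Step 1: the oracle.** Fix $\zeta$ and $\nu\in\mathcal N_\kappa(\nu_\zeta)$, and write $f=f_1$. To estimate $\partial_df(0)$, use an independent $\mathrm{Poisson}(n/2)$ number of records. This number exceeds $n$ with probability at most $e^{-n/6}$, which has a negligible effect on the risk. The clusters are now independent.

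Discard the records at the atoms, whose locations the oracle knows. Call a cluster *usable* if exactly three records remain, and order them at random. On the event that cluster $k$ is usable, its marks have a subprobability density

$$c_k(\lambda\ell)^3\rho_k(\xi_1)\rho_k(\xi_2)\rho_k(\xi_3)$$

with respect to $\mathsf U^{\otimes3}$, where $c_k$ and $\rho_k$ lie between positive constants.

Let $\mathbf r$ denote the three rewards of a cluster. With sums running over usable clusters, set

$$W=\sum K\,\mathsf C[e]^2,\qquad\widehat g=\frac1{\omega W}\sum K\,\mathsf C[e]\,\mathsf C[\mathbf r].$$

Clip $\widehat g$ to $[-L,L]$, and set it to 0 if $W=0$.

Put $\sigma=M(\lambda\ell)^3\theta$. By (16), $\mathbb E\sum K\lesssim\sigma$, $\mathbb EW\gtrsim\sigma$ and $\mathrm{Var}(W)\lesssim\sigma$. So $W\gtrsim\sigma$, except with probability $O(1/\sigma)$.

The gradient of $f$ is $b$-Hölder. Expanding at $z_k$, and using $\omega\le\delta$ and $\|z_k\|_\infty\le\ell$, we obtain

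$$\mathsf C[\mathbf r]=\omega\big(\partial_df(0)+O(\ell^b)\big)\mathsf C[e]+\delta\,\partial_2f(z_k)\,H+O(\delta^{1+b})+\mathsf C[\text{noise}].$$

The contrast $\mathsf C[e]$ is a sum of six terms $\pm p_ie_j$. After summing over $e\in\{0,1\}^3$, Lemma 2 applies to each of them. It gives

$$\Big|\mathbb E\sum\partial_2f(z_k)\,K\,\mathsf C[e]\,H\Big|\lesssim\sigma\theta^{3/2}.$$

This sum and the mean-zero noise sum both have variance $O(\sigma)$. Therefore

$$\mathbb E|\widehat g-\partial_df(0)|\lesssim\ell^b+\frac{\delta\theta^{3/2}}\omega+\frac{\delta^{1+b}}\omega+\frac1{\omega\sqrt\sigma}+\frac1\sigma.$$

Our parameters give

$$\frac{\delta\theta^{3/2}}\omega=\ell,\qquad\frac{\delta^{1+b}}\omega=\lambda^2\ell^{-2\beta}\le\ell,\qquad\omega^2\sigma\ge\ell^{1-4\beta}\ge\ell^{-3}.$$

So the error of $\widehat g$ is $O(\ell^b)$.

Estimate $f(0)$ by the average reward at the origin, with error $O(n^{-1/2})$. Add $\ell\widehat g$ to estimate $f(x^*)=f(0)+\ell\,\partial_df(0)+O(\ell^{1+b})$. Replace each reward recorded at $x^*$ by this estimate, and average over all $n$ records. Since $n^{-1/2}\le\ell^2$, this proves the first half of (15).

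**Step 2: a correction with a prescribed posterior mean.** Now draw the key at random, with all $u_{ki}$ uniform, all $\xi_{ki}\sim\mathsf U$, and all of them independent. Let the contexts form a Poisson process with intensity $M\lambda\,\widetilde\nu_\zeta$. It has at least $M\lambda$ points with probability tending to one, uniformly in $\zeta$.

Consider one cluster and drop the index $k$. Let $S$ be the multiset of observed marks. Let $Z=(Z_0,\dots,Z_3)$ count the draws from the continuous part and from the three atoms. Given the key, the $Z_i$ are independent $\mathrm{Poisson}(\lambda u_i)$.

Call $S$ *regular* if $1\le|S|\le3$ and one of the following holds:

- it has one distinct mark;
- it has two distinct marks, whose $(p,q)$ coordinates are at distance at least $\lambda$;
- it has three distinct marks, and $|H|\ge\lambda$.

For regular $S$, let $F(S)$ be an affine function of $(p,q)$ that equals $e$ at every mark of $S$ and has coefficients $O(1/\lambda)$. In the three cases it is given by a constant, by interpolation along the segment, and by Cramer's rule. For other $S$, put $F(S)=0$.

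We have $\mathbb P(|S|\ge j)\le(24\lambda)^j$. Two independent marks are within distance $\lambda$ with probability $O(\lambda^2)$, and three have $|H|<\lambda$ with probability $O(\lambda)$. Hence

$$\mathbb P(S\text{ is nonempty and not regular})\lesssim\lambda^4.\tag{17}$$

We claim that there is an affine function $\mathsf a$, determined by the cluster's part of the key and with coefficients $O(1/\lambda)$, such that

$$\mathbb E[\mathsf a\mid S]=F(S)\qquad\text{on }\{|S|\le5\}.\tag{18}$$

By inverting a Vandermonde matrix, choose functions $g_0,\dots,g_5$ on $\{1,\dots,6\}$ with $\mathbb E[g_i(u)u^j]=\mathbf 1\{i=j\}$ for $0\le i,j\le5$.

A *pattern* is a vector $\mathbf j=(j_0,j_1,j_2,j_3)$ of integers with $j_0=0$, $j_1\ge j_2\ge j_3\ge0$ and sum $|\mathbf j|\in\{1,2,3\}$. Let $P_{\mathbf j}$ be the probability that the multiplicities in $S$ are the nonzero entries of $\mathbf j$. Let $\xi^{\mathbf j}$ be the multiset containing $j_i$ copies of the atom $\xi_i$. Define

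$$\chi_{\mathbf j}=P_{\mathbf j}\,\lambda^{-|\mathbf j|}\prod_{i=0}^3j_i!\,e^{\lambda u_i}g_{j_i}(u_i),\qquad\mathsf a=\sum_{\mathbf j}\chi_{\mathbf j}\,F(\xi^{\mathbf j}).$$

Since $P_{\mathbf j}\le(24\lambda)^{|\mathbf j|}$, each $\chi_{\mathbf j}$ is $O(1)$. For every count vector $\mathbf j'$ with sum at most 5, the Poisson probabilities give

$$\mathbb E\big[\chi_{\mathbf j}\mathbf 1\{Z=\mathbf j'\}\big]=P_{\mathbf j}\,\mathbf 1\{\mathbf j'=\mathbf j\}.$$

The marks are independent of $(u,Z)$. So for every bounded function $G$ that vanishes when $|S|>5$,

$$\mathbb E[\mathsf a\,G(S)]=\sum_{\mathbf j}P_{\mathbf j}\,\mathbb E\big[F(\xi^{\mathbf j})G(\xi^{\mathbf j})\big]=\mathbb E[F(S)G(S)].$$

The last equality holds because, given their multiplicities, the distinct marks of $S$ are independent with law $\mathsf U$. This proves (18).

**Step 3: two indistinguishable priors.** Under the null, all rewards are Bernoulli$(1/2)$, so $V^\pi=1/2$.

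Let $\psi$ be smooth, equal to 1 on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. Superscripts denote coordinates. Under the alternative, keep $f_0=1/2$ and give action 1 Bernoulli rewards with mean

$$f_1(y)=\frac12+c_0\,y^{(d)}\psi(y)-c_0\,\omega\sum_{k=1}^M\mathsf a_k\Big(\frac{y^{(1)}-z_k^{(1)}}\delta,\frac{y^{(2)}-z_k^{(2)}}\delta\Big)\,\psi\Big(\frac{y-z_k}{\ell^2}\Big).$$

Since $\omega=\delta\lambda\ell^{2\beta}$, the $k$th summand times $\omega$ has the form $\ell^{2\beta}G_k((y-z_k)/\ell^2)$. Here $G_k$ and its derivatives up to order $\lceil\beta\rceil$ are bounded by a constant. These terms have disjoint supports and bounded $\beta$-Hölder norms. For a small constant $c_0$, the function $f_1$ thus satisfies Assumption 1 and takes values in $[1/4,3/4]$.

We have $f_1(0)=1/2$ and $f_1(x^*)=1/2+c_0\ell$. At $x_k(\xi)$, the deviation from $1/2$ is

$$\epsilon=c_0\,\omega\,\big(e-\mathsf a_k(p,q)\big),\qquad|\epsilon|\le\bar\epsilon:=Cc_0\,\omega/\lambda.$$

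For every key, $V^\pi\ge1/2+c_0\ell/26-\bar\epsilon\ge1/2+c_0\ell/30$.

The contexts have the same law under both priors, as do the records at $0$ and at $x^*$. The clusters are independent. Given the marks $S$ of a cluster with $j$ records, the $\chi^2$ divergence of its rewards from fair coins is

$$\sum_{\emptyset\ne I\subseteq\{1,\dots,j\}}4^{|I|}\,\mathbb E\Big[\prod_{i\in I}\epsilon_i\,\Big|\,S\Big]^2\ \le\ 4\sum_{i=1}^j\mathbb E[\epsilon_i\mid S]^2+5^j\,\bar\epsilon^{\,4}.$$

By (18), the first term on the right vanishes when $S$ is regular. It is at most $20c_0^2\omega^2$ for other $S$ with $j\le5$, and at most $4j\bar\epsilon^{\,2}$ when $j\ge6$. Also $\mathbb E[j\mathbf 1\{j\ge6\}]\lesssim\lambda^6$ and $\mathbb E\,5^j\lesssim1$.

The Kullback–Leibler divergence is at most the $\chi^2$ divergence and adds over clusters. By (17) and $\omega\le\lambda^4$, the divergence between the two mixtures is at most

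$$CMc_0^2\big(\omega^2\lambda^4+\omega^4\lambda^{-4}\big)\le C'c_0^2.$$

Choose $c_0$ so that their total variation distance is at most $1/2$.

Apply any estimator to $n_1\le M\lambda$ randomly chosen records, and compare it with $1/2+c_0\ell/60$. The two error probabilities of this test sum to at least $1/2$. Enough records exist with probability $1-o(1)$. So under one of the priors, the estimator errs by at least $c_0\ell/60$ with probability at least $1/4-o(1)$. This proves the second half of (15), and the theorem. ∎
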